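# On Geometric Ergodicity of Additive and Multiplicative Transformation Based Markov Chain Monte Carlo: Exact Conditions and Exact Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformation-based Markov chain Monte Carlo (TMCMC) moves all coordinates with one scalar random variable, so its proposals are singular. Dey and Bhattacharya (2016) studied its geometric ergodicity for super-exponential targets under a condition on the contours. We characterize geometric ergodicity of additive, multiplicative and additive-multiplicative TMCMC for every positive continuous target. Whenever it holds, we obtain a bound with explicit dependence on the starting point at every rate above the $L^2$ rate, and no rate below it is possible. Pure multiplicative TMCMC, whose behaviour was left open, is geometrically ergodic for all super-exponential targets and for polynomial tails down to a sharp exponent. For additive TMCMC with a polynomial potential, geometric ergodicity is decidable. Two planar examples show that the earlier one-step condition, as stated, is neither sufficient nor necessary.

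**Keywords:** *Convolution-Dominated Operator; Drift Condition; Geometric Ergodicity; Singular Proposal; Spectral Gap; Transformation-based Markov Chain Monte Carlo.*

## 1 Introduction

Block Metropolis updates become hard to tune as the dimension grows. Dutta and Bhattacharya (2014) introduced TMCMC, which updates a whole block by applying deterministic transformations to a single random number. For these reversible chains, geometric ergodicity yields a central limit theorem for every square-integrable function (Roberts and Rosenthal, 1997). It is therefore useful to know exactly when it holds.

For random walk Metropolis, the basic results are due to Roberts and Tweedie (1996) and Jarner and Hansen (2000). The latter treat positive $C^1$ targets that are *super-exponential*, meaning that $x'\nabla\log\pi(x)/\|x\|\to-\infty$. They use the drift function $\pi^{-1/2}$. Jarner and Tweedie (2003) showed that an exponential moment is necessary. For proposals along coordinate axes, sufficient conditions appear in Roberts and Rosenthal (1998) and Fort et al. (2003). Dutta (2012) treated multiplicative moves on the real line. Kamatani (2017) treated a scale-invariant sampler that has a proposal density.

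The closest work is Dey and Bhattacharya (2016). Their Theorem 2.1 concerns super-exponential targets whose contours are nowhere piecewise parallel to the diagonals. It states that additive TMCMC has geometric drift if and only if
$$
\liminf_{\|x\|\to\infty}Q(x,A(x))>0, \tag{1}
$$
where $Q(x,A(x))$ is the probability of proposing a point $y$ with $\pi(y)\ge\pi(x)$. For multiplicative TMCMC they either remove a neighbourhood of the origin from the target or mix in additive moves. They leave asymmetric move-type probabilities open.

We remove the tail, contour and smoothness assumptions, and we identify the optimal rate. The main difficulty is that the law of the chain has components on affine subspaces of several dimensions at every time. Lemma 1.1 deals with this by following the subspace spanned by the moves made so far.

Section 2 proves the characterization and the rate. Section 3 treats multiplicative TMCMC and mixtures. Section 4 shows that (1) fails in both directions, and that the number of moves in the correct condition cannot be bounded in terms of the dimension. Section 5 treats exponential tails and polynomial potentials, and Section 6 concludes. Throughout, $c$ and $C$ denote positive finite constants that may change from line to line.

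### 1.1 Additive TMCMC

Draw a move-type $b\in\{-1,1\}^d$ with probability $w(b)>0$. Independently draw $\epsilon$ from an arbitrary density $g$ on $(0,\infty)$. The proposal $x+\epsilon b$ is accepted with probability
$$
\min\Big\{1,\frac{w(-b)\,\pi(x+\epsilon b)}{w(b)\,\pi(x)}\Big\}.
$$

### 1.2 Multiplicative TMCMC

Now $b\in\{-1,0,1\}^d$ has probability $w(b)>0$, and $g$ is any density on $(-1,1)$ giving positive mass to both $(-1,0)$ and $(0,1)$. The proposal $y=(x_1\epsilon^{b_1},\dots,x_d\epsilon^{b_d})$ is accepted with probability
$$
\min\Big\{1,\frac{w(-b)\,\pi(y)}{w(b)\,\pi(x)}\,|\epsilon|^{\sum_i b_i}\Big\}.
$$
A zero coordinate stays zero, so the state space is $(\mathbb R\setminus\{0\})^d$. In the coordinates $(\log|x_i|,\operatorname{sign}x_i)_i$ the proposal is a random walk on the group $\mathbb R^d\times\{\pm1\}^d$. The target density in these coordinates is $\pi(x)\prod_i|x_i|$.

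### 1.3 Additive-multiplicative TMCMC

Here a fixed set of coordinates moves multiplicatively and the others move additively, with two independent step variables. Taking logarithms and signs of the multiplicative coordinates again gives a random walk proposal.

All three chains therefore have a common form. Let $G=\mathbb R^d\times F$, where $F$ is a finite abelian group written additively. Let $\lambda$ be Lebesgue measure times counting measure, and let $\|x\|$ be the norm of the Euclidean component of $x$. For a linear subspace $W\subseteq\mathbb R^d$, possibly $\{0\}$, let $\lambda_W$ be the corresponding measure on $G_W=W\times F$.

Call a finite measure *flat* if it is a finite sum of measures, each absolutely continuous with respect to some $\lambda_W$. Sums, reflections and convolutions of flat measures are flat.

The target is $\pi=p\lambda$, where **$p$ is a positive continuous probability density on $G$**. The increment law $Q$ has three properties.

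* **(Q1)** $Q$ is flat.
* **(Q2)** The reflection of $Q$ has a density $\kappa$ with respect to $Q$, and $\bar\kappa^{-1}\le\kappa\le\bar\kappa$ for some constant $\bar\kappa$.
* **(Q3)** There is a compactly supported measure $Q_0\le Q$ such that each compact $K$ admits $n\ge 1$ and $c>0$ with $Q_0^{*n}\ge c\lambda$ on $K$.

The reversible kernel $P$ proposes $x+z$ with $z\sim Q$ and accepts with probability
$$
\alpha(x,z)=\min\{1,\kappa(z)p(x+z)/p(x)\}.
$$
For TMCMC, (Q1) is immediate and (Q2) holds with $\kappa=w(-b)/w(b)$. The Appendix verifies (Q3). It also shows that $P$ is irreducible and aperiodic and that compact sets are small.

### 1.4 Geometric ergodicity

We call $P$ *geometrically ergodic* if there are $\rho<1$ and a $\pi$-almost everywhere finite function $M$ with
$$
\|P^n(x,\cdot)-\pi\|_{TV}\le M(x)\rho^n,\qquad n\ge1. \tag{2}
$$
An irreducible aperiodic kernel has this property if $PV\le\theta V+C1_K$ for some finite $V\ge1$, some $\theta<1$ and some small set $K$ (Meyn and Tweedie, 1993, Theorem 15.0.1). We write $\|\nu\|_V=\sup_{|f|\le V}|\nu(f)|$. The *$L^2$ rate* $\rho_*$ is the norm of $f\mapsto Pf-\pi(f)$ on $L^2(\pi)$.

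Put
$$
h=\sqrt p,\qquad V=1/h,\qquad H(x,dy)=h(x)P(x,dy)/h(y).
$$
The map $f\mapsto hf$ makes $P$ on $L^2(\pi)$ unitarily equivalent to $H$ on $L^2(\lambda)$, so $H$ is self-adjoint. Also $Hh=h$ and $H^n1=P^nV/V$. Since $\min\{1,u\}\le\sqrt u$,
$$
H(x,x+dz)\le\mu_H(dz):=\delta_0(dz)+\sqrt{\kappa(z)}\,Q(dz),\qquad \mu_H(G)\le2. \tag{3}
$$
By dominated convergence, $H$ preserves bounded continuous functions.

Call an operator *dominated* if it has the form
$$
Af(x)=\int a(x,z)f(x+z)\,\mu(dz),
$$
with $\mu$ flat, $a$ Borel and $|a|\le1$. Any signed kernel with $|A|(x,x+dz)\le\mu(dz)$ has this form. We write $\|A\|_r$ for the norm on complex $L^r(\lambda)$, so that $\|A\|_r\le\mu(G)$.

**Lemma 1.1.** *If $A$ is dominated, then for all $r,s\in[1,\infty]$,*
$$
\limsup_{n\to\infty}\|A^n\|_s^{1/n}\le\|A\|_r .
$$

Results of this kind are classical for absolutely continuous or discrete $\mu$. See Hulanicki (1972), Barnes (1987), Kurbatov (1999), Shin and Sun (2009) and Fendler and Leinert (2016). The use of polynomial volume growth below comes from that literature. What we add is the treatment of measures on subspaces through varying mixed norms. Some restriction on $\mu$ is needed: for general singular measures the lemma fails even for convolutions, by the Wiener–Pitt phenomenon (see Rudin, 1962).

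*Proof.* It suffices to treat $s=1$ for every $r$. Indeed, the transpose of $A$ is dominated by the reflection of $\mu$, so $s=\infty$ follows by duality. The remaining cases follow by Riesz–Thorin interpolation.

Let $\rho=\|A\|_r$ and fix $\eta>0$. Write
$$
\mu=\nu_1+\dots+\nu_m+\sigma,
$$
where $\nu_j$ has a bounded compactly supported density with respect to $\lambda_{W_j}$, and $\sigma\ge 0$ has mass at most $\eta$. Put $\Theta_zf(x)=a(x,z)f(x+z)$ and $A_j=\int\Theta_z\,\nu_j(dz)$. Let $W$ range over the finitely many sums of the $W_j$, including $\{0\}$. For each such $W$,
$$
A=B_W+\sum_{j:\,W_j\not\subseteq W}A_j+\int\Theta_z\,\sigma(dz),\qquad B_W=\sum_{j:\,W_j\subseteq W}A_j. \tag{4}
$$

*Step 1: restriction to a subspace.* For $\xi\in W^\perp$, conjugating $A$ by multiplication with $e^{i\xi'x}$ multiplies $a(x,z)$ by $e^{i\xi'z}$ and preserves the norm. Averaging over a centred Gaussian $\xi$ shows that the operator with coefficient $a(x,z)\exp\{-k\operatorname{dist}(z,G_W)^2\}$ has $L^r$ norm at most $\rho$.

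As $k\to\infty$, these operators converge in norm to $\int_{G_W}\Theta_z\,\mu(dz)$. Since $\nu_j(G_W)=0$ when $W_j\not\subseteq W$, we obtain
$$
\|B_W\|_r\le\rho+\eta.
$$

*Step 2: mixed norms.* For bounded compactly supported Borel $f$ and $y\in\mathbb R^d$, define
$$
\varphi^W_f(y)=\|f(y+\cdot)\|_{L^r(\lambda_W)},\qquad [f]_W=\int_{W^\perp}\varphi_f^W(y)\,dy .
$$
The norm $[\cdot]_W$ is translation invariant and monotone in $|f|$. Hence
$$
[\Theta_zf]_W\le[f]_W. \tag{5}
$$
For Borel $E\subseteq W^\perp$, the operator $B_W$ commutes with multiplication by $1_{E+G_W}$. Step 1 therefore gives
$$
\|1_E\,\varphi^W_{B_Wf}\|_{L^r(W^\perp)}\le(\rho+\eta)\|1_E\,\varphi^W_f\|_{L^r(W^\perp)}.
$$
Apply this to $E=\{\varphi^W_{B_Wf}\ge u>v\ge(\rho+\eta)\varphi_f^W\}$ with $u,v$ rational. Each such set must be null, so
$$
[B_Wf]_W\le(\rho+\eta)[f]_W. \tag{6}
$$

*Step 3: a new direction.* We claim that if $W_j\not\subseteq W$ and $Y=W+W_j$, then
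$$
[A_jf]_Y\le C[f]_W. \tag{7}
$$
Write $W_j=(W_j\cap W)\oplus Z$, so that $Y=W\oplus Z$. The measure $\nu_j$ is bounded by the convolution of a finite compactly supported measure on $G_{W_j\cap W}$ with Lebesgue measure on a ball $B\subset Z$. The first factor acts boundedly for $[\cdot]_W$, by translation invariance.

It remains to consider $u(x)=\int_B|f(x+z)|\,dz$. For $y\in Y^\perp$, Minkowski's inequality on $G_W$ followed by Young's inequality on $Z$ gives
$$
\varphi^Y_u(y)\le C\,\Big\|\int_B\varphi^W_f(y+\cdot+z)\,dz\Big\|_{L^r(Z)}\le C\int_Z\varphi_f^W(y+z)\,dz .
$$
Integrate over $Y^\perp$. The space $Y^\perp\oplus Z$ is a complement of $W$, and $\varphi_f^W$ is $W$-invariant. The right side thus integrates to a constant times $[f]_W$, which proves (7).

*Step 4: expansion.* Let $f$ be bounded and supported in a ball of radius one. Give it the label $W=\{0\}$, and note that $[f]_{\{0\}}\le\|f\|_1$. Expand $A^nf$ one factor at a time, applying (4) with the current label of each term. The factors $B_W$ and $\Theta_z$ keep the label. A factor $A_j$ changes it to $W+W_j$. This raises the dimension, so it happens at most $d$ times in any term.

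Let $L$ bound $\|z\|$ on the supports of the $\nu_j$. Since $\Theta_z$ only translates supports, every term is supported in some ball of radius $1+nL$. By Hölder's inequality on each coset of $G_W$, its $L^1$ norm is at most $C(1+nL)^d$ times the mixed norm of its label. Summing and integrating the terms with (5)–(7), we get for $n\ge d$
$$
\|A^nf\|_1\le C(1+nL)^d\sum_{k=0}^d\binom nk(mC)^k(\rho+2\eta)^{n-k}\,\|f\|_1 .
$$
The constants do not depend on $n$, on $f$, or on the centre of the ball. Partitioning $G$ and using density extends the bound to all of $L^1(\lambda)$. Thus $\limsup\|A^n\|_1^{1/n}\le\rho+2\eta$, and $\eta$ was arbitrary. ∎

## 2 Geometric ergodicity of additive TMCMC

Let $Z_1,Z_2,\dots$ be independent with law $Q$, and let $S_n=x+Z_1+\dots+Z_n$. This is the walk of proposals with no rejections. Fix $t>1$ and define
$$
D_N(x)=\Pr\Big\{\text{for some }n\le N:\ \ p(S_n)\ge t\,p(x)\ \text{ and }\ \min_{j\le n}p(S_j)\ge p(x)/N\Big\}.
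$$
For additive TMCMC, $G=\mathbb R^d$ and $p$ is the usual target density. We state the theorem in the notation of Section 1.3, so that it also covers the other two chains.

**Theorem 2.1.** *Let $p$ be positive and continuous, and assume (Q1)–(Q3). For any fixed $t>1$, the following are equivalent.*

**(a)** *$P$ is geometrically ergodic.*

**(b)** *$\liminf_{\|x\|\to\infty}D_N(x)>0$ for some $N$.*

**(c)** *With $V=p^{-1/2}$, we have $\limsup_{\|x\|\to\infty}P^NV(x)/V(x)<1$ for some $N$.*

*If they hold, then $p(x)\le Ce^{-c\|x\|}$ and $\rho_*<1$. Moreover, for every $\rho>\rho_*$ there is $C_\rho$ such that*
$$
\|P^n(x,\cdot)-\pi\|_V\le C_\rho\,\frac{\rho^n}{\sqrt{p(x)}}\qquad\text{for all }x\in G,\ n\ge1. \tag{8}
$$
*No function $M$ that is finite almost everywhere satisfies (2) with $\rho<\rho_*$.*

Equality of the almost-everywhere and $L^2$ rates of reversible chains is known (Roberts and Tweedie, 2001). The new content of (8) is that one explicit function always serves, at every point and in the stronger norm.

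*Proof.* Write $H_K=1_{K^c}H1_{K^c}$ and $\Pi f=h\int hf\,d\lambda$, so that $\rho_*=\|H-\Pi\|_2$. Put $\Gamma_x=\{y:p(y)\ge tp(x)\}$. We use an intermediate statement.

**(d)** $\|H_K\|_2<1$ for some compact $K$.

*(a) implies (d).* Assume (2), where we may take $M$ measurable. If $f$ is bounded and vanishes outside some set $\{M\le k\}$, then $|\langle f,P^nf-\pi(f)\rangle_\pi|\le C\rho^n$. The spectral measure of $f$ for the self-adjoint operator $f\mapsto Pf-\pi(f)$ is therefore carried by $[-\rho,\rho]$. Such $f$ are dense in $L^2(\pi)$, so $\rho_*\le\rho<1$. This also proves the last assertion of the theorem. Finally, $\|H_K\|_2\le\rho_*+\pi(K^c)$, which is less than one for large $K$.

*(b) implies (d).* On the event defining $D_N(x)$, stop the walk when it first enters $\Gamma_x$. Every step up to that time has acceptance probability at least $(\bar\kappa Nt)^{-1}$. Put $R=\sum_{n=1}^NP^n$. There are then $\delta>0$ and a compact $K$ with $R(x,\Gamma_x)\ge\delta$ off $K$. Define
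$$
T(x,dy)=\frac{1_{\Gamma_x}(y)R(x,dy)}{R(x,\Gamma_x)}\quad(x\notin K),\qquad T(x,\cdot)=0\quad(x\in K).
$$
The kernel $A(x,dy)=h(x)T(x,dy)/h(y)$ is at most $\delta^{-1}\sum_{n=1}^NH^n(x,dy)$, so it is dominated. It also satisfies $\|A\|_\infty\le t^{-1/2}$. By Lemma 1.1 its $L^2$ spectral radius is less than one. Hence $I-T$ has a bounded inverse on $L^2(\pi)$.

Let $f\in L^2(\pi)$ be real and vanish on $K$, and let $(X_n)$ be the stationary chain. Then $f-Tf=0$ on $K$. Jensen's inequality off $K$, followed by the triangle inequality, gives
$$
c\|f\|_\pi^2\le\|f-Tf\|_\pi^2\le\frac1\delta\sum_{n=1}^N\mathbb E\{f(X_n)-f(X_0)\}^2\le\frac{2N^3}\delta\langle f,(I-P)f\rangle_\pi .
$$
Apply this to $|f|$. It yields $|\langle f,Pf\rangle_\pi|\le\langle|f|,P|f|\rangle_\pi\le(1-c')\|f\|_\pi^2$ for some $c'>0$. Self-adjointness now gives (d).

*(d) implies (c).* By (3) and Lemma 1.1, there is $N$ with $H_K^N1\le1/2$ almost everywhere. Separating the paths that visit $K$, we have
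$$
H^N1(x)\le H_K^N1(x)+\sum_{j=0}^N2^{N-j}\mu_H^{*j}(K-x).
$$
The sum tends to zero as $\|x\|\to\infty$. Thus $H^N1\le3/4$ almost everywhere outside a compact set, and everywhere outside it by continuity. This is (c).

*(c) implies (a).* Choose a compact $K$ and $\theta<1$ with $H^N1\le\theta$ off $K$. We first show that $p$ is bounded. The symmetric operator $B=1_{K^c}H^N1_{K^c}$ has norm at most $\theta$ on $L^\infty$ and $L^1$, hence also on $L^2$. Since $H^Nh=h$, the function $u=h1_{K^c}$ satisfies
$$
u=Bu+v,\qquad v=1_{K^c}H^N(h1_K)\in L^2\cap L^\infty.
$$
Hence $u=\sum_kB^kv\in L^\infty$. By continuity $p$ is bounded, so a multiple of $V$ is at least one.

Now $P^NV\le\theta V+C1_K$, so $P^N$ is geometrically ergodic. Total variation distance to $\pi$ is nonincreasing in time, and (a) follows.

*(c) implies (b).* Keep $N$ and $\theta$ as above. By (3), $H^N(x,K')\to0$ as $\|x\|\to\infty$ for each compact $K'$. So $\limsup H^Nf\le\theta\limsup f$ for bounded $f\ge0$, with both limits taken at infinity. In particular, $\limsup H^{kN}1\le\theta^k$.

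Markov's inequality gives $P^n(x,\Gamma_x^c)\le\sqrt t\,H^n1(x)$. We can therefore fix $n$ with $P^n(x,\Gamma_x)\ge1/2$ for all large $\|x\|$. Bounding rejection probabilities by one yields
$$
\frac12\le\sum_{k=1}^n\binom nk\,\mathbb E\Big[1_{\Gamma_x}(S_k)\prod_{j=1}^k\alpha(S_{j-1},Z_j)\Big].
$$
The product is at most one, and at most $\bar\kappa^n\min_{j\le k}p(S_j)/p(x)$. For $N'\ge n$, the right side is thus at most $2^n\{D_{N'}(x)+\bar\kappa^n/N'\}$. Taking $N'$ large proves (b).

*Decay and rate.* By (b) and tightness of $\sum_{j\le N}\|Z_j\|$, there is $L$ such that every $x$ with $\|x\|\ge L$ has a point of $\Gamma_x$ within distance $L$. Therefore
$$
\sup_{\|x\|\ge r+L}p(x)\le t^{-1}\sup_{\|x\|\ge r}p(x),\qquad r\ge0.
$$
As $p$ is bounded, it decays exponentially.

It follows that $h(x)h(x+z)\le Ce^{-c\|z\|}$, so $H-\Pi$ is dominated. Since $(H-\Pi)^n=H^n-\Pi$, Lemma 1.1 gives $\|H^n-\Pi\|_\infty\le C_\rho\rho^n$ for every $\rho>\rho_*$. For continuous $f$ with $|f|\le1$, this reads
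$$
h(x)\,|P^n(fV)(x)-\pi(fV)|\le C_\rho\rho^n
$$
for almost every $x$, and hence for every $x$ by continuity. Continuous functions determine the total variation of a finite signed measure, so (8) follows. ∎

**Corollary 2.2.** *Consider additive TMCMC with a positive continuous target $\pi$.*

1. *If $\liminf_{\|x\|\to\infty}\Pr\{\pi(S_1)\ge t\pi(x)\}>0$ for some $t>1$, then the chain is geometrically ergodic.*
2. *Suppose that, for every $C$,*
$$
\Pr\{|\log\pi(S_1)-\log\pi(x)|\le C\}\to0\quad\text{as }\|x\|\to\infty. \tag{9}
$$
*Then geometric ergodicity is equivalent to (1).*
3. *Geometric ergodicity is preserved if $w$ is replaced by any positive move-type probabilities and $g$ by any density that is positive almost everywhere on $\{g>0\}$.*
4. *Geometric ergodicity is preserved if $\pi$ is replaced by the density proportional to $\pi^\beta$, for any $\beta>0$.*

*Proof.* Part 1 is (b) with $N=1$. For part 2, note that $D_1(x)\le D_N(x)\le\Pr\{\pi(S_1)\ge\pi(x)/N\}$. Under (9), both bounds equal $Q(x,A(x))+o(1)$.

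In part 3 the new increment law $\tilde Q$ satisfies $Q^{\otimes N}\ll\tilde Q^{\otimes N}$. Events whose $Q^{\otimes N}$-probabilities are bounded below therefore have $\tilde Q^{\otimes N}$-probabilities bounded below.

In part 4, exponential decay makes $\pi^\beta$ integrable. Condition (b) then holds with $t^\beta$ in place of $t$ and any integer $N'\ge\max\{N,N^\beta\}$ in place of $N$. ∎

In particular, neither asymmetric move-type probabilities nor a switch from half-normal to half-Cauchy steps can create or destroy geometric ergodicity.

## 3 Geometric ergodicity of multiplicative TMCMC

Theorem 2.1 applies with $p(x)=\pi(x)\prod_i|x_i|$. In the original coordinates, tending to infinity in $G$ means that $\max_i\{|x_i|+|x_i|^{-1}\}\to\infty$. The drift function is
$$
V(x)=\Big\{\pi(x)\prod_{i=1}^d|x_i|\Big\}^{-1/2}. \tag{10}
$$
It diverges at the coordinate hyperplanes, which were the obstacle in Dey and Bhattacharya (2016). Drift functions with a pole at the origin were used by Dutta (2012) and Kamatani (2017). For additive-multiplicative TMCMC, the product in (10) runs over the multiplicative coordinates only.

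### 3.1 The pure multiplicative kernel

For $I\subseteq\{1,\dots,d\}$, let $x^{I,s}$ be $x$ with the coordinates in $I$ multiplied by $s$. In the rest of this section, $\|x\|$ is the norm in the original coordinates.

**Theorem 3.1.** *Let $\pi$ be positive and continuous on $\mathbb R^d$. Suppose there are $c_0,\delta>0$ such that, for each $\tau\in(0,1)$, every $x$ of sufficiently large norm admits a nonempty set $I$ with*
$$
\pi(x^{I,s})\ge c_0\,s^{-|I|-\delta}\,\pi(x),\qquad\tau\le s\le1. \tag{11}
$$
*Then multiplicative TMCMC is geometrically ergodic, and (8) holds with $V$ as in (10). In particular, this is so if $\pi$ is $C^1$ and*
$$
\limsup_{\|x\|\to\infty}x'\nabla\log\pi(x)<-d. \tag{12}
$$
*The strict inequality in (12) cannot be replaced by $\le$.*

*Proof.* We verify (b) with $t=2$. Choose $0<u<v<1$ with $\int_u^vg>0$, and choose $n\ge1$ with $c_0v^{-n\delta}\ge2$. Let $R$ be such that (11) holds with $\tau=u^n$ whenever $\|x\|\ge R$.

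Suppose $\|x\|\ge R$. Make $n$ moves of type $b=1_I$ with $\epsilon\in[u,v]$. After $j$ moves the state is $x^{I,s}$ with $u^n\le s\le v^j$, and $p$ has been multiplied by at least $c_0s^{-\delta}$. This factor is always at least $c_0$, and at the end it is at least $2$.

Next, let $\omega>0$ be the ratio of the minimum to the maximum of $\pi$ on the closed ball of radius $R+1$. Choose $m$ with $\omega v^{-m}\ge2$. Suppose $\|x\|<R$ and $|x_i|\le u^m$ for some $i$. Divide $x_i$ successively by $m$ steps $\epsilon\in[u,v]$, leaving the other coordinates fixed. The state stays in the ball of radius $R+1$. After $j$ moves, $p$ has been multiplied by at least $\omega v^{-j}$.

Both events have probability bounded below uniformly in $x$. The remaining states form a relatively compact subset of $(\mathbb R\setminus\{0\})^d$. This proves (b).

Under (12), $x'\nabla\log\pi(x)\le-d-\delta$ outside a ball, for some $\delta>0$. Integrating along rays gives (11) with $I=\{1,\dots,d\}$ and $c_0=1$.

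Finally, by the decay bound in Theorem 2.1, geometric ergodicity forces $\pi(s,\dots,s)=O(s^{-d-c})$ as $s\to\infty$. This fails for a smooth positive density proportional to $\|x\|^{-d}(\log\|x\|)^{-2}$ at infinity. For that density the limit in (12) is $-d$. ∎

Condition (12) holds for every super-exponential target, with no restriction on the contours and no modification near the origin. It also holds for every multivariate $t$ distribution, including the Cauchy. Products of univariate $t$ densities satisfy (11), with $I$ the index of a coordinate of largest modulus.

### 3.2 Mixtures of additive and multiplicative TMCMC

Let $P^{(1)}$ and $P^{(2)}$ be the additive and multiplicative kernels for a positive continuous target on $\mathbb R^d$.

**Corollary 3.2.** *For $0<q<1$, the mixture $P^*=qP^{(1)}+(1-q)P^{(2)}$ is geometrically ergodic whenever either component is. In particular, this holds under (11) or (12).*

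*Proof.* The $L^2$ rates satisfy $\rho_*(P^*)\le q\rho_*(P^{(1)})+(1-q)\rho_*(P^{(2)})<1$. An irreducible aperiodic reversible kernel with $\rho_*<1$ satisfies (2) (Roberts and Rosenthal, 1997, Theorem 2.1). ∎

## 4 Illustration with examples

Take $d=2$, uniform move-type probabilities, and $\pi\propto e^{-U}$. In the coordinates $u=(x_1+x_2)/2$ and $v=(x_1-x_2)/2$, an additive move changes exactly one of $u,v$ by $\pm\epsilon$.

The first two examples satisfy the hypotheses of Theorem 2.1 of Dey and Bhattacharya (2016), and they work for every $g$. The proof of that theorem needs a thin belt around the contour to have small proposal probability *uniformly in $x$*. The contour hypothesis does not provide this uniformity. Condition (9) is a valid substitute.

### 4.1 Condition (1) is not sufficient

Let $a\ge1$ be smooth, even and nondecreasing on $[0,\infty)$, with $a=16^k$ on $[2^k-k,2^k+k]$ for $k\ge4$. Put
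$$
U=\log\big(e^{u^2}+e^{a(u)v^2}\big).
$$
The larger exponential has weight at least $1/2$ in the gradient. Hence $x'\nabla U\ge\max\{u^2,a(u)v^2\}\ge\|x\|^2/4$, and $\pi$ is super-exponential.

The function $U$ is strictly increasing in $|u|$ and in $|v|$, so no contour contains a diagonal segment. Moving the larger of $|u|,|v|$ towards zero shows that the lower limit in (1) is at least $1/4$.

Now start at $(u,v)=(2^k,2^{-k/2})$. Uniformly for $|u-2^k|\le k$,
$$
U(u,2^{-k/2})=8^k+o(1),\qquad U(u,v)\ge4\cdot8^k\quad\text{if }|v|\ge2\cdot2^{-k/2}.
$$
Fix $N$. With probability tending to one, the first $N$ step sizes lie in $[3\cdot2^{-k/2},k/N]$. The density then stays equal to $(1+o(1))\pi(x)$ until the first move in $v$, which takes it below $\pi(x)/N$. So $D_N\to0$ along these points, and **the chain is not geometrically ergodic**.

### 4.2 Condition (1) is not necessary

Put
$$
U=u^2+v^2+\phi(u^2-v^2),\qquad\phi(s)=\sqrt{1+s^2}-\frac2{1+s^2}.
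$$
Since $s\phi'(s)\ge0$, we have $x'\nabla U\ge\|x\|^2$. The function $U$ is real analytic and tends to infinity, so no contour contains a segment. The difference $U-2\max\{u^2,v^2\}$ lies in $[-2,1]$ and tends to zero as $|u^2-v^2|\to\infty$.

At $(u,v)=(r,r)$ we have $U=2r^2-1$. Any move with fixed $\epsilon>0$ leads to $U\ge2r^2-o(1)$ as $r\to\infty$. By dominated convergence $Q(x,A(x))\to0$ along these points, so (1) fails.

Choose $0<\epsilon_0<\epsilon_1$ with $\int_{\epsilon_0}^{\epsilon_1}g>0$. From any distant point, move first $u$ and then $v$ towards zero, with step sizes in $[\epsilon_0,\epsilon_1]$. The quantity $\max\{|u|,|v|\}$ never exceeds its initial value and ends at least $\epsilon_0$ below it. Thus $U$ rises by at most $3$ and ends at least $c\|x\|-3$ below its initial value. Condition (b) holds, and **the chain is geometrically ergodic**.

### 4.3 No fixed number of moves suffices

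Let $g>0$ on $(0,\infty)$ and let $0<\ell\le1$. Let $f$ be even and continuous, equal to $k$ on $[3k,3k+2]$ for $k\ge0$, and linear in between. Put
$$
U=f(x_1)+\{1+(|x_1|-\ell)_+\}\,(|x_2|-\ell)_+ .
$$
Moving both coordinates towards or across zero with $\epsilon\in[\ell/2,\ell]$ never increases $U$. From a distant point, $\lceil6/\ell\rceil$ such moves lower $U$ by at least one. The chain is therefore geometrically ergodic.

Start at $x=(3k+1,0)$ and fix $N$. With probability tending to one as $k\to\infty$, the first $N$ step sizes sum to at most $\sqrt k$. On this event, as long as the density stays at least $\pi(x)/N$,
$$
(|x_2|-\ell)_+\le(\sqrt k+1+\log N)/(2k).
$$
For large $k$ this gives $|x_2|\le2\ell$, so each step has size at most $4\ell$. In fewer than $1/(4\ell)$ moves, $x_1$ cannot leave $[3k,3k+2]$, where $U\ge U(x)$. Since $\ell$ is arbitrary, no bound on the number of moves in (b) holds for all planar targets, whatever $t>1$ is used.

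## 5 Extensions to target distributions that need not be super-exponential

We return to additive TMCMC on $\mathbb R^d$, with $\pi\propto e^{-U}$ and $t=e$.

### 5.1 Exponential tails

Suppose $U$ is $C^1$ and $L$-Lipschitz, and $x'\nabla U(x)\ge\beta\|x\|$ outside a ball, with $\beta>0$. Take $r=(L+1)/\beta$. For large $\|x\|$, we have $U\le U(x)-1$ on the unit ball centred at $x-rx/\|x\|$.

By (Q3), a fixed number of bounded steps reaches this ball with probability bounded below. Along the way $U$ rises by a bounded amount, so (b) holds. The chain is thus geometrically ergodic for every $g$, and the change of variable of Johnson and Geyer (2012) is not needed for these targets.

### 5.2 Polynomial potentials

In contrast with Section 4.3, at most $d$ moves are needed when $U$ is a polynomial. Call a subspace *diagonal* if it is spanned by a possibly empty subset of $\{-1,1\}^d$.

**Theorem 5.1.** *Let $U$ be a polynomial with $\int e^{-U}<\infty$, and let $g>0$ almost everywhere on $(0,\infty)$. Additive TMCMC is geometrically ergodic if and only if there is $C>0$ with the following property. For each $x$ with $\|x\|\ge C$, there are a diagonal subspace $W$ and $b\in\{-1,1\}^d$ such that*

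**(i)** *$|U(x+z)-U(x)|\le C$ for all $z\in W$ with $\|z\|\le1$;*

**(ii)** *$U(x+z)\le U(x)-1$ for all $z$ in some ball of $W+\mathbb Rb$ with radius $1/C$ and centre of norm at most $C$.*

*In particular, there is an algorithm that decides geometric ergodicity for such $U$ with rational coefficients.*

*Proof.* Assume the property. Choose a basis of $W$ from $\{-1,1\}^d$, and append $b$ if $b\notin W$. Move once along each of these at most $d$ vectors in turn, with either sign. The resulting displacement has an almost everywhere positive sub-probability density on $W+\mathbb Rb$. It therefore falls in the ball of (ii) with probability bounded below, uniformly in $x$.

On this event the intermediate points lie in $x+W$, at bounded distance from $x$. All norms on polynomials of bounded degree are equivalent, so (i) bounds $U-U(x)$ at those points. Hence (b) holds.

For the converse we use an elementary fact.

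($*$) Let nonzero polynomials $f_n$ of bounded degree on a subspace be divided by their norms. Along a subsequence they converge to a nonzero polynomial $f$, whose zero set is null. If sets $E_n$ lie in a fixed ball and have measure at least $c$, then $\limsup E_n$ along that subsequence has measure at least $c$. So $f\ne0$ at some point that lies in infinitely many of these $E_n$.

Suppose the chain is geometrically ergodic but the property fails. For each $n$, choose $x_n$ with $\|x_n\|\ge n$ at which it fails for $C=n$. Put $q_n(z)=U(x_n+z)-U(x_n)$.

Apply (b), stopping the walk at the first time $k$ at which $q_n\le-1$. After passing to a subsequence, we obtain fixed $k$, fixed move-types $b_1,\dots,b_k$, and sets of step sizes on which
$$
-1<q_n\Big(\sum_{j<k}\epsilon_jb_j\Big)\le\log N,\qquad q_n\Big(\sum_{j\le k}\epsilon_jb_j\Big)\le-1.
$$
These sets have probability bounded below. We may therefore take them inside a fixed box, with Lebesgue measure bounded below.

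Let $W=\operatorname{span}(b_1,\dots,b_{k-1})$ and $b=b_k$. The two sums above are surjective linear maps onto $W$ and $W+\mathbb Rb$. So the two displayed conditions hold on subsets of fixed balls of these spaces, with measures bounded below.

If $W=\{0\}$, then (i) is trivial. Otherwise, suppose the norms of $q_n|_W$ tend to infinity along a subsequence. The normalized limit then vanishes at every point lying in infinitely many of the first sets, contradicting ($*$). Hence (i) holds with a fixed constant.

Now apply ($*$) to $q_n+1$ on $W+\mathbb Rb$. These polynomials are nonzero, since they equal one at the origin. Their normalized limit is negative at some point, and hence on a closed ball. Along the subsequence, $q_n+1<0$ on that ball for large $n$. So (ii) also holds with a fixed constant, contradicting the choice of $x_n$.

Finally, there are finitely many pairs $(W,b)$. The property is thus a first-order sentence over the ordered field of real numbers, and such sentences with rational coefficients are decidable (Tarski, 1951). ∎

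## 6 Concluding remarks

For positive continuous targets, Theorem 2.1 determines when each of the three TMCMC chains is geometrically ergodic. It also shows that a single explicit drift function gives every rate above the optimal one. The proof uses only (Q1)–(Q3). It therefore gives the same characterization for the random-scan symmetric random walk Metropolis algorithm, for which Fort et al. (2003) gave sufficient conditions.

Two questions remain. For the mixture $P^*$ we have only a sufficient condition, because translations and dilations do not commute and Lemma 1.1 does not apply. We also have not estimated how $\rho_*$ and $C_\rho$ depend on the dimension.

## Appendix: Minorization conditions

**Verification of (Q3).** Replace each step density by its minimum with one, restricted to a compact interval of positive mass. Take that interval in $(0,\infty)$ for additive steps and in $(-1,0)$ for multiplicative steps. This defines a compactly supported $Q_0\le Q$.

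Consider two moves of types $b$ and $-b$. Their sign changes cancel. The displacement is $(\epsilon-\epsilon')b_i$ in additive coordinates and $(\log|\epsilon|-\log|\epsilon'|)b_i$ in multiplicative coordinates. The density of each scalar factor is the autocorrelation of a nonzero bounded function of compact support. It is therefore continuous and positive at zero.

Use $d$ such pairs whose types span $\mathbb R^d$. This gives $Q_0^{*2d}\ge c\lambda$ on $B\times\{0\}$ for some ball $B$ about the origin. Further convolution powers give such a bound on arbitrarily large balls. One more move produces any prescribed element of $F$ with positive mass and bounded displacement: take $b_i\neq0$ at exactly those multiplicative coordinates whose signs must change. This proves (Q3).

**Small sets and aperiodicity.** Let $K$ be compact, and apply (Q3) to $K-K$. Paths of $n$ steps that start in $K$ and have increments in $\operatorname{supp}Q_0$ stay in a compact set. Their acceptance probabilities are therefore bounded below, and
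$$
P^n(x,\cdot)\ge c\,\lambda(\cdot\cap K),\qquad x\in K.
$$
So compact sets are small and $P$ is $\lambda$-irreducible. Applying this bound to $K\cup(K+\operatorname{supp}Q_0)$ gives a minorization on $K$ at two consecutive times, which proves aperiodicity. Every power $P^N$ is consequently irreducible and aperiodic, and compact sets are small for it.
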